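\documentclass{article}
\usepackage{geometry}
\usepackage{enumerate,amsmath,amsthm,amssymb}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\F{\mathcal F}
\def\dif{\mathrm d}
\def\ep{\varepsilon}
\def\one{\mathbf 1}
\DeclareMathOperator{\logit}{logit}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\title{Learning from the past: solution of the continuous\\ irreversible investment problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor buys into a project of unknown value, and every purchase instantly uncovers more of the project's history. Tolonen-Weckstr\"om proved that threshold rules are optimal when the prior has two atoms, the signal is Brownian and the project is bought in $N$ equal parts, and left the continuous control problem open. We formulate and solve that problem. We first consider a two-point prior, L\'evy signals with locally equivalent laws, and any nondecreasing right-continuous relation between investment and uncovered history. The value is then the mean value of a finite-horizon one-armed bandit started from a running maximum of the likelihood ratio, and we construct an optimal control from the bandit's stopping rule. For Brownian signals and a linear relation, a single parameter-free integral equation determines the boundary, and the $N$-step values and boundaries converge at the exact orders $1/N$ and $1/\sqrt N$. For Brownian signals we also remove the two-point assumption. Boundary rules are optimal in the $N$-step problem for priors with all exponential moments, and in the continuous problem for bounded priors that charge both signs.
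\end{abstract}

\section{Introduction}\label{ch1}

An investor may acquire, gradually and irreversibly, a project whose value $\mu$ is hidden. A noisy signal of $\mu$ arrives as time passes. Ownership also opens the project's old records, and a larger share opens more of them. In the \emph{learning-from-the-past} model of Tolonen-Weckstr\"om~\cite{TW}, an investor holding the share $U_t\in[0,1]$ has observed
\begin{equation}\label{intro1}
X_s=\mu s+\sigma W_s,\qquad -\delta U_t\le s\le t,
\end{equation}
where $W$ is a two-sided Brownian motion and $\mu\in\{\mu_0,\mu_1\}$ with $\mu_0<0<\mu_1$. The aim is to maximize
\begin{equation}\label{intro2}
\E\Big[\int_{[0,\infty)}e^{-rt}\mu\,\dif U_t\Big]
\end{equation}
over nondecreasing controls $U$.

The control determines the information on which it must be based, and \eqref{intro1}--\eqref{intro2} remains informal in \cite{TW}. That article treats purchases in $N$ equal parts. Its main result \cite[Theorem 5.1]{TW} states that, with $n$ purchases left, it is optimal to buy when the posterior probability of $\mu_1$ reaches the root $b_n$ of a recursively defined smooth fit equation. Defining the admissible controls and characterizing the boundary of the continuous problem are posed there as open problems.

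We settle both. Put $K=-\mu_0/(\mu_1-\mu_0)$ and $\rho=(\mu_1-\mu_0)/\sigma$, let $\gamma>1$ solve $\gamma^2-\gamma=2r/\rho^2$, and write $\logit p=\log(p/(1-p))$. The continuous problem has a unique optimal control. At the share $u$, it buys while the posterior probability exceeds $b(u)$, where
\begin{equation}\label{bformula}
\logit b(u)=\logit K+\log\frac{\gamma}{\gamma-1}-c\big(\rho^2\delta(1-u)\big).
\end{equation}
The function $c$ involves no model parameter and is characterized by an integral equation. We also show that the values and thresholds of \cite{TW} converge to the continuous ones at the exact orders $1/N$ and $1/\sqrt N$ (Theorem~\ref{thm2}).

In \eqref{bformula}, the second term accounts for waiting and the third for learning. This separation comes from an exact reduction to an undiscounted one-armed bandit (Theorem~\ref{thm1}). For a two-point prior, the reduction holds for all L\'evy signals with locally equivalent laws and all learning schedules, as defined in Section~\ref{ch2}. The problem of \cite{TW} is the case of a Brownian signal and a step schedule.

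For other priors we obtain no such formula, but we prove that boundary rules remain optimal when the signal is Brownian (Theorem~\ref{thm3}). This covers the $N$-step problem for priors with all exponential moments, and the continuous problem for bounded priors that charge both signs.

\subsection{Related literature}

The nearest investment model, apart from \cite{TW}, is that of \cite{EKMT}. There, investment raises the future signal-to-noise ratio and does not move the current belief. Here the belief diffuses during a purchase, so that even the size of the initial purchase is random.

Writing a reward as an expectation over the supremum of a L\'evy process is an established method in optimal stopping \cite{Mor,Sur}. It is related to the representation theorem of \cite{BE} and is used for singular control in \cite{Sex}. For finitely many exercises separated by refraction times, threshold rules and the ordering of the thresholds are obtained in \cite{CT,LYZ,LZ}. The closest of these in method is Long and Zhang~\cite{LZ}, who apply the supremum representation once per exercise. Our recursion for step schedules (Lemma~\ref{step}) is of their type, and we do not claim that technique as new. The new step is to apply the representation to all investment levels at once, with a common exponential time. This turns the whole control problem into one stopping problem.

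Our admissible controls follow the multiparameter formulation of \cite{Wal,Man}. Ratio formulas for finite-horizon bandits go back to \cite{BJK}. A Brownian bandit with a normal prior is studied in \cite{CR}, and L\'evy bandits with two types in \cite{CS}. The uniqueness proof for the integral equation follows \cite{Pes}, and the two convergence orders are familiar from ordinary stopping problems \cite{Che,DW}. Single stopping under a general prior is studied in \cite{EV}. Our comparison lemma for general priors is a lattice argument in the manner of \cite{Top}.

\subsection{Structure of the article}

Section~\ref{ch2} defines the control problem. Candidate strategies are constructed in Section~\ref{ch3}, and the function $c$ is studied in Section~\ref{ch4}. Section~\ref{ch5} verifies the candidates and states the main theorems. Section~\ref{ch6} describes how the boundaries depend on the parameters.

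\section{Problem set-up}\label{ch2}

Let $r>0$ and let $\mu$ have law $F$. The investor has access to a calendar stream $(X^+_t)_{t\ge0}$ and a past stream $(X^-_s)_{s\ge0}$. We write $\P^a$ for their law given $\mu=a$, and consider two models.

\medskip\noindent\textbf{Model L.} We have $\P(\mu=\mu_1)=\pi=1-\P(\mu=\mu_0)$, with $\pi\in(0,1)$ and $\mu_0<0<\mu_1$. Under each $\P_i:=\P^{\mu_i}$, the streams are independent L\'evy processes, possibly with different laws. The measures $\P_0$ and $\P_1$ are equivalent on the data from any bounded time interval.

\medskip\noindent\textbf{Model B.} We have $X^+_t=X_t$ and $X^-_s=-X_{-s}$, where $X_t=\mu t+\sigma W_t$, $\sigma>0$, and $W$ is a two-sided Brownian motion independent of $\mu$. The prior satisfies $\E e^{\lambda|\mu|}<\infty$ for all $\lambda>0$.

\medskip
The setting of \cite{TW} belongs to both, and we call it the \emph{two-point Brownian model}.

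A \emph{learning schedule} is a nondecreasing right-continuous function $\ell:[0,1]\to[0,\infty)$ with $\ell(0)=0$. For $\delta>0$, the main examples are
\[
\ell_\infty(u)=\delta u,\qquad \ell_N(u)=\ep\lfloor Nu\rfloor,\quad \ep=\delta/N .
\]
Let $\F_{t,u}$ be generated by $X^+$ on $[0,t]$ and $X^-$ on $[0,\ell(u)]$. We augment it by the null sets of the finite-horizon $\sigma$-fields, which are the same for all $\P^a$. Since the streams are independent L\'evy processes, $\F_{t,u}$ is right-continuous in each variable.

A process $U$ with nondecreasing paths in $[0,1]$ is \emph{admissible} for $\ell$ if
\begin{equation}\label{adm}
\{U_t\le u\}\in\F_{t,u}\qquad\text{for all }t\ge0,\ u\in[0,1].
\end{equation}
Thus the decision to go beyond the share $u$ may use only what that share reveals. The $\sigma$-fields do not depend on $U$, so the definition is not circular. Let $\zeta$ be exponential with rate $r$ and independent of everything else, and set
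\[
J(U)=\E\Big[\mu\int_0^\infty re^{-rt}U_t\,\dif t\Big]=\E[\mu U_\zeta],\qquad V(\ell)=\sup_{U\text{ admissible}}J(U).
\]
Replacing $U_t$ by $U_{t+}$ preserves \eqref{adm} and $J$. Integration by parts, with $U_{0-}=0$, then shows that $J(U)$ equals \eqref{intro2}. We identify controls that agree almost surely for almost every $t$.

\begin{lem}\label{basic}
\begin{enumerate}[(i)]
\item If $\ell\le\ell'$, then $V(\ell)\le V(\ell')$.
\item $V(\ell_N)$ is unchanged if the controls must take values in the grid $\{0,1/N,\dots,1\}$.
\item $0\le V(\ell_\infty)-V(\ell_N)\le\E[\mu^-]/N$.
\end{enumerate}
\end{lem}
\begin{proof}
A larger schedule admits more controls, which gives (i). Let $U$ be admissible for $\ell_N$, and put $U^v=\lceil NU-v\rceil/N$ for $v\in[0,1)$. For $k<N$ we have $\{U^v_t\le k/N\}=\{U_t\le(k+v)/N\}\in\F_{t,k/N}$, so $U^v$ is admissible and grid-valued. Since $\int_0^1U^v\dif v=U$, (ii) follows. If $U$ is admissible for $\ell_\infty$, then $\lceil NU\rceil/N$ is admissible for $\ell_N$ and lies between $U$ and $U+1/N$. With (i), this gives (iii).
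\end{proof}

A grid-valued control is a sequence of $N$ purchases, each revealing $\ep$ units of the past. So $\ell_N$ gives the problem of \cite{TW} (see \eqref{dpp} below), while $\ell_\infty$ gives \eqref{intro1}--\eqref{intro2}.

We use the following standard result; see \cite{ElK} and \cite[Section 2]{PS}.

\medskip\noindent\textbf{(OS)} \emph{Let $G$ be continuous on $[0,T]$, where $T\le\infty$, and adapted to a right-continuous complete filtration, with $\E\sup|G|<\infty$. The first time at which the right-continuous Snell envelope equals $G$ is the smallest optimal stopping time. The envelope is a martingale minus a continuous nondecreasing process, and the latter grows only when the envelope equals $G$.}

\section{Finding a candidate solution}\label{ch3}

\subsection*{Case of Model L}

Let $L^\pm$ be the log-likelihood ratio processes of $\P_1$ with respect to $\P_0$ for the two streams. Under $\P_0$ they are independent L\'evy processes in the filtrations of the streams, and $e^{L^\pm}$ are martingales \cite[Theorem 33.2]{Sato}. With $\Lambda_u=\exp L^-_{\ell(u)}$, the belief $\Pi_{t,u}=\P(\mu=\mu_1\mid\F_{t,u})$ has odds $\frac{\pi}{1-\pi}e^{L^+_t}\Lambda_u$. Put
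\[
\bar L_t=\sup_{s\le t}L^+_s,\qquad M=\bar L_\zeta,\qquad m=\E_0e^M,\qquad z_0=\frac{\pi\mu_1}{(1-\pi)|\mu_0|\,m}.
\]
By the Wiener--Hopf factorization, $M$ and $L^+_\zeta-M$ are independent \cite[Chapter VI]{Ber}. Hence $m\,\E_0e^{L^+_\zeta-M}=1$, and $1\le m<\infty$.

We now introduce a bandit problem that involves only the past stream. For $u<1$, let $\mathcal T_u$ be the set of $[0,1-u]$-valued stopping times of the completed filtration
\[
v\mapsto\sigma\big(X^-_s-X^-_{\ell(u)}:\ \ell(u)\le s\le\ell(u+v)\big).
\]
For $z>0$, set $w(1,z)=0$ and
\begin{align}
w(u,z)&=\sup_{\tau\in\mathcal T_u}\E_0\int_0^\tau\Big(z\frac{\Lambda_{u+v}}{\Lambda_u}-1\Big)\dif v=\sup_{\tau\in\mathcal T_u}\big(z\E_1\tau-\E_0\tau\big),\label{w}\\
\kappa(u)&=\inf\big\{\E_0\tau/\E_1\tau:\ \tau\in\mathcal T_u,\ \E_1\tau>0\big\}\in[0,1].\label{kappa}
\end{align}
For $u<1$ we have $w(u,z)\ge0$, with equality exactly when $z\le\kappa(u)$. Let
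\[
\tau_z=\inf\{u\in[0,1):z\Lambda_u\le\kappa(u)\}\wedge1,
\]
which is nondecreasing in $z$.

\begin{lem}\label{bandit}
The time $\tau_z$ is optimal for $w(0,z)$. For all but countably many $z$, it is the only optimal stopping time.
\end{lem}
\begin{proof}
By \eqref{w}, $w$ is convex and $1$-Lipschitz in $z$. By independence of increments, the Snell envelope of $G_u=\int_0^u(z\Lambda_v-1)\dif v$ at time $u$ is $G_u+w(u,z\Lambda_u)$. Splitting the integral in \eqref{w} at $h$ gives
\[
\big|w(u,z)-\E_0w(u+h,z\Lambda_{u+h}/\Lambda_u)\big|\le(1+z)h .
\]
By Scheff\'e's lemma, $\Lambda_{u+h}/\Lambda_u\to1$ in $L^1$ as $h\downarrow0$. So $w$ is right-continuous in $u$, and the above version of the envelope is right-continuous. By (OS), $\tau_z$ is the smallest optimal time.

Any optimal $\tau$ yields a supporting line of $w(0,\cdot)$ at $z$ with slope $\E_1\tau$. If $w(0,\cdot)$ is differentiable at $z$, then $\E_1\tau=\E_1\tau_z$, and so $\tau=\tau_z$.
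\end{proof}

The candidate boundary and control are defined by
\begin{equation}\label{candidate}
\frac{b(u)}{1-b(u)}=\frac{K}{1-K}\,m\,\kappa(u),\qquad
U^*_t=\tau_{z_0\exp\bar L_t}=\inf\Big\{u<1:\sup_{s\le t}\Pi_{s,u}\le b(u)\Big\}\wedge1 .
\end{equation}
The process $U^*$ is nondecreasing. It is admissible because $U^*_t$ is the first zero of the right-continuous, $(\F_{t,u})_u$-adapted process $u\mapsto w(u,z_0e^{\bar L_t}\Lambda_u)$.

\begin{lem}\label{step}
Let $\ell=\ell_N$, $\xi=\exp L^-_\ep$, $w_n(z)=Nw(1-n/N,z)$ and $\kappa_n=\kappa(1-n/N)$. Then $\tau_z$ is grid-valued, and
\begin{equation}\label{rec}
w_0=0,\qquad w_n(z)=\big(z-1+\E_0w_{n-1}(z\xi)\big)^+ .
\end{equation}
The number $\kappa_n$ is the unique root of $z-1+\E_0w_{n-1}(z\xi)=0$, and $1=\kappa_1\ge\dots\ge\kappa_N>0$.
\end{lem}
\begin{proof}
Write $N(1-u)=n-1+p$ with $p\in(0,1]$. No information arrives before the next grid point, so
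\[
Nw(u,z)=\big(p(z-1)+\E_0w_{n-1}(z\xi)\big)^+ .
\]
Taking $p=1$ gives \eqref{rec}. If the right-hand side is positive for $p=1$, it is positive for all $p\in(0,1]$. Hence $\tau_z$ is grid-valued. The function $z-1+\E_0w_{n-1}(z\xi)$ is continuous and strictly increasing, tends to $-1$ at $0$, and is nonnegative at $1$. By induction it is nondecreasing in $n$.
\end{proof}

\subsection*{Case of Model B}

When treating a general prior we take $\sigma=1$. This is no restriction, since dividing $X$ and $\mu$ by $\sigma$ only rescales $J$. At $(t,u)$, the total observation time is $\theta=t+\ell(u)$ and the total signal is $Y_{t,u}=X_t-X_{-\ell(u)}$. If $Y_{t,u}=y$, the posterior is $F_{\theta,y}(\dif a)\propto e^{ay-a^2\theta/2}F(\dif a)$. Up to the normalizing constant, the payoff under the prior $F_{\theta,y}$ is
\[
J_{\theta,y}(U)=\int\E^a[U_\zeta]\,\nu_{\theta,y}(\dif a),\qquad \nu_{\theta,y}(\dif a)=ae^{ay-a^2\theta/2}F(\dif a).
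\]
Fix $N$ and let $\ell=\ell_N$. Let $v_n(\theta,y)$ be the supremum of $J_{\theta,y}(U)$ over grid-valued admissible $U\le n/N$. For $n\ge1$, let $g_n(\theta,y)$ be the same supremum under the further constraint $U_0\ge1/N$, and put $d_n=v_n-g_n\ge0$.

\begin{lem}\label{lattice}
There are functions $\beta_N\le\dots\le\beta_1$ from $[0,\infty)$ to $[-\infty,\infty]$ such that $\{d_n=0\}=\{(\theta,y):y\ge\beta_n(\theta)\}$, and these sets are closed. If $|\mu|\le2A$, then $\beta_n(\theta')\le\beta_n(\theta)+A|\theta'-\theta|$.
\end{lem}
\begin{proof}
The signed measure $\nu_{\theta,y}$ is continuous in total variation, so $v_n$ and $g_n$ are continuous. Suppose that $n'\ge n$ and $\nu_{\theta',y'}\ge\nu_{\theta,y}$. Let $U'$ be feasible for $v_{n'}$ and $U$ for $g_n$. Then $U'\vee U$ is feasible for $g_{n'}$ and $U'\wedge U$ is feasible for $v_n$. Moreover,
\begin{multline*}
J_{\theta',y'}(U'\vee U)+J_{\theta,y}(U'\wedge U)-J_{\theta',y'}(U')-J_{\theta,y}(U)\\
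=\int\E^a\big[(U_\zeta-U'_\zeta)^+\big]\,(\nu_{\theta',y'}-\nu_{\theta,y})(\dif a)\ge0 .
\end{multline*}
Taking suprema over $U$ and $U'$ gives $d_{n'}(\theta',y')\le d_n(\theta,y)$.

The density of $\nu_{\theta',y'}$ with respect to $\nu_{\theta,y}$ is $\exp\big(a[y'-y-a(\theta'-\theta)/2]\big)$. Thus $\nu_{\theta',y'}\ge\nu_{\theta,y}$ whenever the square bracket is nonnegative on the support of $F$. This holds if $\theta'=\theta$ and $y'\ge y$. If $|\mu|\le2A$, it also holds for $y'\ge y+A|\theta'-\theta|$. All claims follow.
\end{proof}

\section{Study of the Brownian boundary}\label{ch4}

Let $B$ be a standard Brownian motion, and put $Z_t=x+B_t-t/2$ and $f(x)=e^x-1$. With suprema over stopping times of $B$, define $c(0)=0$ and
\begin{equation}\label{defc}
H(s,x)=\sup_{\tau\le s}\E\int_0^\tau f(Z_t)\dif t,\qquad
c(s)=\log\sup_{\tau\le s,\ \E\tau>0}\frac{\tilde\E\tau}{\E\tau}\quad(s>0).
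\end{equation}
Here $\tilde\E\tau=\E\int_0^\tau e^{B_t-t/2}\dif t$ is the mean of $\tau$ when $B$ has unit drift. For $s>0$, we have $H(s,x)=0$ exactly when $x\le-c(s)$. The function $H$ is continuous and nondecreasing in both variables, and $c$ is nondecreasing. By (OS), the time $\tau^*=\inf\{t:Z_t\le-c(s-t)\}\wedge s$ is optimal.

Define $H^\Delta$ and $c^\Delta$ in the same way, using only stopping times with values in $\Delta\mathbb Z$. In the two-point Brownian model, put $S=\rho^2\delta$ and $\Delta=S/N$. Brownian scaling and Lemma~\ref{step} give
\begin{equation}\label{scaling}
\begin{aligned}
w(0,z)&=H(S,\log z)/S, & \kappa(u)&=e^{-c(S(1-u))} &&\text{for }\ell_\infty,\\
w(0,z)&=H^\Delta(S,\log z)/S, & \kappa_n&=e^{-c^\Delta(n\Delta)} &&\text{for }\ell_N .
\end{aligned}
\end{equation}
Below, $\Phi$ is the standard normal distribution function.

\begin{lem}\label{cbounds}
Let $0<s\le s'$, $\Delta>0$ and $n\ge1$. Then $c(s)$ is finite, and
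\begin{enumerate}[(i)]
\item $H(s,-c(s)+d)\ge\frac23(1-e^{-c(s)})d^2$ for $0\le d\le c(s)$;
\item $0\le c(n\Delta)-c^\Delta(n\Delta)\le\sqrt{3\Delta/2}$;
\item $\log\dfrac{1+\Phi(\sqrt{s/8})}{1+\Phi(-\sqrt{s/8})}\le c^{s/2}(s)\le c(s)\le\sqrt{3s/2}$;
\item $0\le c(s')-c(s)\le\log(s'/s)$.
\end{enumerate}
In particular, $c$ is continuous on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$.
\end{lem}
\begin{proof}
The stopping time equal to $s$ if $B_{s/2}>s/4$, and to $s/2$ otherwise, gives the lower bound in (iii). In particular $c(s)>0$.

(i) The Snell envelope is a martingale in the open set $\{H>0\}$. By interior parabolic regularity, $H$ is smooth there and $H_s=\frac12(H_{xx}-H_x)+f$. Since $H_s,H_x\ge0$, we obtain
\[
H_{xx}(s,x)\ge2(1-e^x)\qquad\text{for }x>-c(s).
\]
If $c(s)=\infty$, this contradicts $H_x\ge0$. Write $c=c(s)$. By concavity, $1-e^{-c+v}\ge(1-e^{-c})(1-v/c)$ for $v\in[0,c]$. Integrating twice from $-c$ gives $H(s,-c+d)\ge(1-e^{-c})(d^2-d^3/(3c))$, which implies (i).

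(ii) Let $s=n\Delta$ and $x=-c^\Delta(s)\in[-c(s),0]$. Round $\tau^*$ up to the nearest $\tau'\in\Delta\mathbb Z$. The process $f(Z)$ is a martingale, $\tau'$ is known at time $\tau^*$, and $Z_{\tau^*}\ge-c(s)$. Therefore
\[
0=H^\Delta(s,x)\ge H(s,x)+\E\big[(\tau'-\tau^*)f(Z_{\tau^*})\big]\ge H(s,x)-\Delta(1-e^{-c(s)}).
\]
Now apply (i) with $d=c(s)-c^\Delta(s)$. Since $c^\Delta(\Delta)=0$, the case $n=1$ also gives the upper bound in (iii).

(iv) If $\tau\le s'$, then $(s/s')\tau\le\tau\wedge s\le\tau$. Hence $\tilde\E\tau/\E\tau\le(s'/s)e^{c(s)}$.
\end{proof}

\begin{prop}\label{inteq}
For every $s>0$ and $x\in\mathbb R$, the process
\begin{equation}\label{mart}
H(s-t,Z_t)+\int_0^tf(Z_v)\one\{Z_v>-c(s-v)\}\dif v,\qquad 0\le t\le s,
\end{equation}
is a martingale. Moreover, $c$ is the unique continuous function $[0,\infty)\to[0,\infty)$ such that, for all $s>0$,
\begin{equation}\label{volterra}
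\int_0^s\Big[e^{-c(s)}\Phi\Big(\frac{c(s-t)-c(s)+t/2}{\sqrt t}\Big)-\Phi\Big(\frac{c(s-t)-c(s)-t/2}{\sqrt t}\Big)\Big]\dif t=0 .
\end{equation}
\end{prop}
\begin{proof}
Put $R_t=H(s-t,Z_t)$. By (OS), $R_t+\int_0^tf(Z_v)\dif v+C_t$ is a martingale for a continuous nondecreasing process $C$ that grows only on $\{R=0\}$. The definition of $H$ shows that $R_t+\int_0^tf^+(Z_v)\dif v$ is a submartingale. Hence $\dif C_t\le f^-(Z_t)\dif t$, and $C$ does not charge the Lebesgue-null set $\{t:Z_t=-c(s-t)\}$. On the open set $\{t:Z_t<-c(s-t)\}$, the continuous semimartingale $R$ vanishes, so $\dif C_t=-f(Z_t)\dif t$ there. This proves the first claim. Taking expectations in \eqref{mart} with $x=-c(s)$ and $t=s$ gives \eqref{volterra}.

For uniqueness we argue as in \cite{Pes}. Let $\hat c$ be another solution, and put
\[
\hat H(s,x)=\E\int_0^sf(Z_t)\one\{Z_t>-\hat c(s-t)\}\dif t .
\]
By the Markov property, \eqref{mart} is also a martingale with $(\hat H,\hat c)$ in place of $(H,c)$. The function $\hat H$ vanishes for $s=0$ and, by \eqref{volterra}, for $x=-\hat c(s)$. Stop when $Z_t$ first hits $-\hat c(s-t)$, or at time $s$. This shows that $\hat H=0$ for $x\le-\hat c(s)$ and that $\hat H\le H$ everywhere.

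Suppose that $\hat c(s)>c(s)$ for some $s>0$. Start at $x=-\hat c(s)$, and let $\tau$ be the first time at which $Z_t\ge-c(s-t)$, capped at $s$. Since $\hat H(s-\tau,Z_\tau)\le H(s-\tau,Z_\tau)=0$,
\[
0=\hat H(s,x)\le\E\int_0^\tau f(Z_t)\one\{Z_t>-\hat c(s-t)\}\dif t .
\]
The right-hand side is negative. Indeed, $f(Z_t)<0$ before $\tau$, and with positive probability $Z$ spends positive time between the two continuous curves before $\tau$. Thus $\hat c\le c$.

Suppose next that $-c(s)<x<-\hat c(s)$. Since $\hat c\le c$, we have $\hat H(s-\tau^*,Z_{\tau^*})=0$. Stopping both martingales at $\tau^*$ gives
\[
0<H(s,x)-\hat H(s,x)=\E\int_0^{\tau^*}f(Z_t)\one\{Z_t\le-\hat c(s-t)\}\dif t\le0,
\]
a contradiction. Hence $\hat c=c$.
\end{proof}

\begin{prop}\label{gap}
Let $S>0$ and let $I\subset(0,\infty)$ be a compact interval. There is $\alpha>0$ such that $H(S,x)-H^{S/N}(S,x)\ge\alpha/N$ for all $x\in I$ and all large $N$.
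\end{prop}
\begin{proof}
Put $\Delta=S/N$ and $D_t=Z_t+c(S-t)$. For a stopping time $\tau\le S$ with values in $\Delta\mathbb Z$, \eqref{mart} gives
\begin{equation}\label{loss}
H(S,x)-\E\int_0^\tau f(Z_t)\dif t=\E\Big[H(S-\tau,Z_\tau)+\int_0^\tau|f(Z_t)|\one\{D_t\le0\}\dif t\Big].
\end{equation}
For large $N$ we have $D_0>3\sqrt\Delta$. Let $t_0$ be the first time at which $D=3\sqrt\Delta$, and let $t_1$ be the first point of $\Delta\mathbb Z$ with $t_1\ge t_0$. Consider the event $\Gamma$ on which
\[
t_0\le S/2,\qquad \sqrt\Delta\le D\le5\sqrt\Delta\ \text{ on }[t_0,t_1],\qquad D\le0\ \text{ on }[t_1+\Delta/2,t_1+\Delta].
\]
We have $\P(t_0\le S/2)\ge\P(D_{S/2}\le0)$, which is bounded away from zero on $I$. On $[0,3S/4]$, the process $D$ is a Brownian motion with bounded drift, by Lemma~\ref{cbounds}(iv). The strong Markov property and Brownian scaling therefore bound $\P(\Gamma)$ away from zero, uniformly in $x\in I$ and large $N$.

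Put $k=1-e^{-c(S/4)}>0$ and consider a path in $\Gamma$. If $\tau\le t_1$, then $D_\tau\ge\sqrt\Delta$, and the first term on the right of \eqref{loss} is at least $2k\Delta/3$ by Lemma~\ref{cbounds}(i). Otherwise $\tau\ge t_1+\Delta$, and the second term is at least $k\Delta/2$. So \eqref{loss} is at least $\P(\Gamma)k\Delta/2$ for every $\tau$.
\end{proof}

\section{Main results}\label{ch5}

We first verify the candidate \eqref{candidate}. The argument needs no regularity of the boundary.

\begin{prop}\label{verif}
In Model L, every admissible $U$ satisfies
\[
J(U)\le(1-\pi)|\mu_0|\,\E_0\big[w(0,z_0e^M)\big],
\]
with equality for $U=U^*$. If $M$ has no atoms under $\P_0$, equality holds only for $U^*$.
\end{prop}
\begin{proof}
Let $T_u=\inf\{t:U_t>u\}$. By \eqref{adm}, this is a stopping time of $(\F_{t,u})_t$, and $\int_0^\infty re^{-rt}U_t\dif t=\int_0^1e^{-rT_u}\dif u$. Changing measure at $T_u$ gives
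\[
\frac{J(U)}{(1-\pi)|\mu_0|}=\int_0^1\E_0\Big[\one\{T_u<\zeta\}\big(mz_0e^{L^+_{T_u}}\Lambda_u-1\big)\Big]\dif u .
\]
On $\{T_u<\zeta\}$, put $M_u=\sup_{T_u\le t\le\zeta}L^+_t\le M$. Under $\P_0$, $L^+$ is a L\'evy process in the filtration $(\F_{t,1})_t$, and $\zeta$ is memoryless. Hence, given $\F_{T_u,1}$ and $\{T_u<\zeta\}$, the variable $M_u-L^+_{T_u}$ has the law of $M$. We may therefore replace $me^{L^+_{T_u}}$ by $e^{M_u}$, and obtain
\begin{align}
\frac{J(U)}{(1-\pi)|\mu_0|}
&\le\int_0^1\E_0\big[\one\{T_u<\zeta\}(z_0e^M\Lambda_u-1)\big]\dif u\label{first}\\
&=\int_0^\infty re^{-rt}\,\E_0\Big[\int_0^{U_t}\big(z_0e^{\bar L_t}\Lambda_u-1\big)\dif u\Big]\dif t\notag\\
&\le\int_0^\infty re^{-rt}\,\E_0\big[w(0,z_0e^{\bar L_t})\big]\dif t=\E_0\big[w(0,z_0e^M)\big].\label{second}
\end{align}
Fubini's theorem applies because $\E_0[e^M\Lambda_u]=m<\infty$. For \eqref{second}, condition on the whole stream $X^+$. Then $\bar L_t$ is a constant, the law of $X^-$ is unchanged, and $U_t\in\mathcal T_0$ by \eqref{adm}.

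Now let $U=U^*$. Lemma~\ref{bandit} gives equality in \eqref{second}. Since $\tau_z$ is nondecreasing in $z$, the time $T_u$ is, given $X^-$, the first time at which $\bar L$ enters a fixed upper half-line. At such a time, if it is finite, $L^+=\bar L$ almost surely. This follows from right-continuity for an open half-line, and from quasi-left-continuity for a closed one. Thus $M_u=M$ on $\{T_u<\zeta\}$, and \eqref{first} is also an equality.

Finally, any optimal $U$ gives equality in \eqref{second}. So for almost every $t$ and almost every path of $X^+$, the time $U_t$ is optimal for $w(0,z_0e^{\bar L_t})$. If $M$ has no atoms, then $z_0e^{\bar L_t}$ avoids the countable exceptional set of Lemma~\ref{bandit}, almost surely for almost every $t$. Hence $U=U^*$.
\end{proof}

We turn to general priors, starting with the step schedule.

\begin{prop}\label{verifN}
In Model B with $\sigma=1$ and $\ell=\ell_N$, the following rule attains $v_n$ from every initial state: when $j$ purchases remain, make the next one as soon as the current state $(\theta,y)$ satisfies $y\ge\beta_j(\theta)$.

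If $|\mu|\le2A$ and $\mu$ takes both signs with positive probability, then for each $\theta$ the numbers $\beta_n(\theta)$ are bounded uniformly in $n$ and $N$.
\end{prop}
\begin{proof}
Let $\hat v_n$ and $\hat g_n$ be $v_n$ and $g_n$ divided by $\int e^{ay-a^2\theta/2}F(\dif a)$. Let $\E_{\theta,y}$ denote expectation under the prior $F_{\theta,y}$. Condition on the data available just before, or just after, the first purchase. By the strong Markov property under each $\P^a$ and Bayes' formula, $\mu$ and the unread increments form a copy of the model with the updated prior. This gives ``$\le$'' in
\begin{equation}\label{dpp}
\begin{aligned}
\hat g_n(\theta,y)&=\E_{\theta,y}\big[\mu/N+\hat v_{n-1}(\theta+\ep,y+X^-_\ep)\big],\\
\hat v_n(\theta,y)&=\sup_T\E_{\theta,y}\big[e^{-rT}\hat g_n(\theta+T,y+X^+_T)\big],
\end{aligned}
\end{equation}
where $\hat v_0=0$ and $T$ ranges over stopping times of $X^+$. Assume inductively that the rule attains $v_{n-1}$. Following it after the first purchase gives ``$\ge$''.

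The gain process in the second line of \eqref{dpp} is continuous. It is dominated by $e^{-rt}\sup_s\E_{\theta,y}[\,|\mu|\mid\F_{s,0}]$, and this supremum is integrable by Doob's inequality. Its Snell envelope is the continuous process $e^{-rt}\hat v_n(\theta+t,y+X^+_t)$. By (OS), the first entry into $\{d_n=0\}$ is optimal. This completes the induction.

For the second claim, let $p$ and $q$ be the masses of the positive and negative parts of $\nu_{\theta,y}$. The ratio $p/q$ increases from $0$ to $\infty$ as $y$ runs through $\mathbb R$. The measure $\nu_{\theta,y}$ is a mixture of two-point measures with mass $p$ at some $a>0$ and mass $-q$ at some $a'<0$. Each of them defines a two-point Brownian model with $\rho=a-a'\le4A$ and $z_0=p/(qm)$. In such a model $M$ is exponential with rate $\gamma$, so $m=\gamma/(\gamma-1)$. This is at most its value $\bar m$ for $\rho=4A$.

If $p/q>\bar m$, Proposition~\ref{verif} with $\ell=\ell_1$ shows that a single purchase is best made at once in each of these models. The same then holds for the mixture, so $y\ge\beta_1(\theta)\ge\beta_n(\theta)$.

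Conversely, let $y\ge\beta_n(\theta)$. The control $U$ given by the rule is right-continuous, and $U_0\ge1/N$. Comparing it with $U\one_{[h,\infty)}$ and letting $h\downarrow0$ gives $\int\E^a[U_0]\,\nu_{\theta,y}(\dif a)\ge0$. By \eqref{defc} and scaling, $\E^aU_0\le e^{c(16A^2\delta)}\E^{a'}U_0$ for each pair $a,a'$ as above. Hence $p/q\ge e^{-c(16A^2\delta)}$. Neither bound on $p/q$ depends on $n$ or $N$.
\end{proof}

\begin{prop}\label{verifcont}
In Model B with $\sigma=1$, suppose that $|\mu|\le2A$ and that $\mu$ takes both signs with positive probability. There is a function $\beta:[0,\infty)\times[0,1)\to\mathbb R$, $A$-Lipschitz in the first variable and nondecreasing and right-continuous in the second, with the following property. The smallest nondecreasing $[0,1]$-valued process such that
\begin{equation}\label{reflect}
U_t=1\quad\text{or}\quad X_t-X_{-\delta U_t}\le\beta(t+\delta U_t,U_t),\qquad\text{for every }t\ge0,
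\end{equation}
exists, is admissible for $\ell_\infty$, and is optimal.
\end{prop}
\begin{proof}
\emph{Step 1: the boundary.} For $u<1$, let $\beta^N(\theta,u)$ be the boundary $\beta_n(\theta)$ of the $N$-step problem with $n=N-\lfloor Nu\rfloor$. By Lemma~\ref{lattice} and Proposition~\ref{verifN}, these functions are locally uniformly bounded, $A$-Lipschitz in $\theta$ and nondecreasing in $u$. Pass to a subsequence along which they converge for all $\theta$ and all rational $u$, and put
\[
\beta(\theta,u)=\inf_{q\in(u,1)\cap\mathbb Q}\ \lim_N\beta^N(\theta,q).
\]
Then $\beta$ has the stated regularity, so it is upper semicontinuous. If $(\theta_N,u_N)\to(\theta,u)$ with $u_N<1$, comparison with rational levels gives
\begin{equation}\label{limits}
\limsup_N\beta^N(\theta_N,u_N)\le\beta(\theta,u)\ \text{ if }u<1,\qquad
\liminf_N\beta^N(\theta_N,u_N)\ge\beta(\theta,u')\ \text{ if }u'<u.
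\end{equation}

\emph{Step 2: the paths.} Write $Y_{t,u}=X_t-X_{-\delta u}$. For $y\in\mathbb R$, the random set
\[
\mathcal W^y=\{(t,u):u=1\text{ or }y+Y_{t,u}\le\beta(t+\delta u,u)\}
\]
is closed. Let $U^y$ be the pointwise infimum of all nondecreasing paths with graph in $\mathcal W^y$. By closedness, it is itself such a path. It is nondecreasing in $y$. It is also left-continuous in $y$, because $\sup_{y'<y}U^{y'}$ has its graph in $\bigcap_{y'<y}\mathcal W^{y'}=\mathcal W^y$.

Let $U^{N,y}$ be the rule of Proposition~\ref{verifN}, started from $(0,y)$ with $N$ purchases. At every $t$ it satisfies
\begin{equation}\label{strict}
U_t=1\quad\text{or}\quad y+Y_{t,U_t}<\beta^N(t+\delta U_t,U_t).
\end{equation}
By induction over the purchases, any nondecreasing grid-valued path satisfying \eqref{strict} on $[0,T]$ dominates $U^{N,y}$ there. We claim that, for all $t\ge0$ and $\eta>0$,
\begin{equation}\label{sandwich}
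U^y_t\le\liminf_NU^{N,y}_t\le\limsup_NU^{N,y}_t\le U^{y+\eta}_t .
\end{equation}
By \eqref{limits} and \eqref{strict}, the lower limit is a nondecreasing path with graph in $\mathcal W^y$. This gives the first inequality.

For the last inequality, fix $T$. Take $h>0$ so small that $|Y_{t,u+h}-Y_{t,u}|+A\delta h<\eta$ for $t\le T$ and $u\le1-h$. We show that, for large $N$, the path $1\wedge\lceil N(U^{y+\eta}+h)\rceil/N$ satisfies \eqref{strict} on $[0,T]$. Otherwise it fails, along a subsequence, at times $t_N$ for which $(t_N,U^{y+\eta}_{t_N})$ converges to some $(t,u)\in\mathcal W^{y+\eta}$ with $u\le1-h$. Then \eqref{limits} yields
\[
y+Y_{t,u+h}\ge\beta(t+\delta u+\delta h,u)\ge\beta(t+\delta u,u)-A\delta h\ge y+\eta+Y_{t,u}-A\delta h,
\]
contrary to the choice of $h$. Hence $\limsup_NU^{N,y}\le U^{y+\eta}+h$ on $[0,T]$. Letting $h\downarrow0$ proves \eqref{sandwich}.

\emph{Step 3: admissibility and optimality.} By \eqref{sandwich} and left-continuity in $y$,
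\[
U^y_t=\sup_{k\ge1}\ \liminf_NU^{N,y-1/k}_t .
\]
So $U^y_t$ is a stopping time of the right-continuous filtration $(\F_{t,u})_u$ for $\ell_\infty$, and $U^y$ is admissible.

Let $y$ be a continuity point of the monotone function $y\mapsto\E U^y_\zeta$. By \eqref{sandwich}, for almost every $t$ we have $U^{N,y}_t\to U^y_t$ almost surely under $\P$, and hence under every $\P^a$. Dominated convergence and Lemma~\ref{basic}, applied to the prior $F_{0,y}$, give
\[
J_{0,y}(U^y)=\lim_NJ_{0,y}(U^{N,y})=\sup_UJ_{0,y}(U),
\]
where the supremum is over controls admissible for $\ell_\infty$. Let $y\uparrow0$ through continuity points. Then $U^y\uparrow U^0$ and $\nu_{0,y}\to\nu_{0,0}$ in total variation, so $U^0$ is optimal.
\end{proof}

We can now state the main results.

\begin{thm}\label{thm1}
In Model L, for every learning schedule $\ell$,
\begin{equation}\label{value}
V(\ell)=(1-\pi)|\mu_0|\ \E_0\big[w(0,z_0e^M)\big],
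\end{equation}
where $w$ is the bandit value \eqref{w}. The control $U^*$ in \eqref{candidate} is optimal, and it is the only optimal control if $M$ has no atoms under $\P_0$. For $\ell=\ell_N$, it buys in parts of size $1/N$, with thresholds $b_n:=b(1-n/N)$ that are determined by \eqref{rec} and satisfy $b_N\le\dots\le b_1$.
\end{thm}
\begin{proof}
Combine Proposition~\ref{verif} and Lemma~\ref{step}.
\end{proof}

In the two-point Brownian model, \eqref{dpp} is the recursion of \cite{TW} multiplied by a constant. With $V_N$ denoting the value function there, $V(\ell_N)=(\mu_1-\mu_0)V_N(\pi)/N$. Since the optimal control is unique for every $\pi$, the numbers $b_n$ are the thresholds of \cite[Theorem 5.1]{TW}.

\begin{thm}\label{thm2}
Consider the two-point Brownian model.
\begin{enumerate}[(i)]
\item For $\ell_\infty$, the unique optimal control is $U^*_t=\inf\{u<1:\max_{s\le t}\Pi_{s,u}\le b(u)\}\wedge1$. Here $b$ is given by \eqref{bformula}, and $c$ is the unique continuous nonnegative solution of \eqref{volterra}. The boundary $b$ is nondecreasing and locally Lipschitz on $[0,1)$, and $b(1-)=b_1$.
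\item There is $\alpha>0$, depending on the model parameters, such that for all large $N$
\[
\frac{\alpha}{N}\le V(\ell_\infty)-V(\ell_N)\le\frac{(1-\pi)|\mu_0|}{N}.
\]
\item For all $1\le n\le N$, the thresholds $b_n$ for $\ell_N$ and the boundary $b$ for $\ell_\infty$ satisfy
\[
0\le\logit b_n-\logit b(1-n/N)\le\rho\sqrt{\frac{3\delta}{2N}} .
\]
The maximum of this difference over $n$ has exact order $N^{-1/2}$.
\end{enumerate}
\end{thm}
\begin{proof}
Under $\P_0$, $L^+$ is a Brownian motion with drift $-\rho^2/2$ and variance $\rho^2$. So $M$ is exponential with rate $\gamma$, and $m=\gamma/(\gamma-1)$. Part (i) follows from Theorem~\ref{thm1}, \eqref{scaling}, Lemma~\ref{cbounds} and Proposition~\ref{inteq}.

The upper bound in (ii) is Lemma~\ref{basic}(iii). By \eqref{value} and \eqref{scaling}, the difference of the values is a fixed positive multiple of $\E_0[(H-H^{S/N})(S,\log z_0+M)]$. The integrand is nonnegative, and $\log z_0+M$ lies in some compact interval of $(0,\infty)$ with positive probability. Proposition~\ref{gap} gives the lower bound.

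The difference in (iii) equals $c(n\Delta)-c^\Delta(n\Delta)$ with $\Delta=\rho^2\delta/N$, so Lemma~\ref{cbounds}(ii) applies. For $n=1$ it equals $c(\Delta)$, which has exact order $\sqrt\Delta$ by Lemma~\ref{cbounds}(iii).
\end{proof}

\begin{thm}\label{thm3}
Consider Model B, normalized so that $\sigma=1$.
\begin{enumerate}[(i)]
\item For every $N$ there are extended-real-valued boundaries $\beta_N\le\dots\le\beta_1$ such that the following rule is optimal for $\ell_N$: with $n$ purchases left, buy as soon as the total signal is at least $\beta_n(\theta)$, where $\theta$ is the total observation time. Its payoff is within $\E[\mu^-]/N$ of $V(\ell_\infty)$.
\item If $\mu$ is bounded and takes both signs with positive probability, then the smallest nondecreasing process satisfying \eqref{reflect} is optimal for $\ell_\infty$. The boundary $\beta$ is finite, Lipschitz in the observation time and nondecreasing in the share.
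\end{enumerate}
\end{thm}
\begin{proof}
Part (i) follows from Lemmas~\ref{basic} and~\ref{lattice} and Proposition~\ref{verifN}. Part (ii) is Proposition~\ref{verifcont}.
\end{proof}

\section{Sensitivity analysis}\label{ch6}

The dependence of the thresholds on the parameters is examined numerically in \cite[Section 6]{TW}. In the two-point Brownian model, it can now be studied through \eqref{bformula} and its discrete counterpart
\begin{equation}\label{bn}
\logit b_n=\logit K+\log\frac{\gamma}{\gamma-1}-c^\Delta(n\Delta),\qquad\Delta=\rho^2\ep .
\end{equation}

\begin{prop}
In the two-point Brownian model, the following hold.
\begin{enumerate}[(i)]
\item For fixed $\rho$, both $b(u)$ and $b_n$ are strictly increasing in $K$, strictly decreasing in $r$, and nonincreasing in $\delta$.
\item For fixed $\delta$, replacing $N$ by a multiple of $N$ does not raise the threshold at any common investment level.
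\item Let $n\ge2$ and fix $K$ and $\ep$. For all sufficiently large $r$, the map $\rho\mapsto b_n$ fails to be nondecreasing.
\end{enumerate}
\end{prop}
\begin{proof}
The claims about $K$ and $r$ follow from \eqref{bformula} and \eqref{bn}, since $\gamma$ is strictly increasing in $r$. By stationarity of the increments of $X^-$, $\kappa(u)$ depends on the schedule only through $v\mapsto\ell(u+v)-\ell(u)$. Increasing $\delta$ increases this function, and so does refining the grid when $u$ is a common level. The infimum in \eqref{kappa} is then taken over more stopping times. This proves (i) and (ii).

For (iii), fix some $\rho>0$. By Lemma~\ref{cbounds}(iii), $c^\Delta(n\Delta)\ge c^\Delta(2\Delta)>0$. Since $\gamma\to\infty$ as $r\to\infty$, we have $b_n<K$ for all large $r$. For any such $r$, the last two terms of \eqref{bn} vanish as $\rho\downarrow0$, so $b_n\to K$.
\end{proof}

Thus the increase of the thresholds with $\rho$ seen in the examples of \cite{TW} does not hold for all parameters.

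\begin{rem}
A necessary condition for $b_n\le K$, with $n\ge2$, is $e^{r\ep}\ge n/(n-1)$. Indeed, in the notation of \cite{TW}, $b_n\le K$ implies $V_n(K)=\E_K[V_{n-1}(\Pi_\ep)]\le e^{r\ep}V_{n-1}(K)$, because $V_{n-1}$ is $r$-excessive. On the other hand, $V_n/n\ge V_{n-1}/(n-1)>0$ by Lemma~\ref{basic}(i). For $r=0.1$ and $\ep=1$, the condition fails for all $n\le10$. The numerical finding $b_8<K$ in \cite[Section 6]{TW} therefore cannot hold for the parameters stated there. The phenomenon it illustrates does occur for large $r$, as shown above.
\end{rem}

\begin{rem}
Two questions about general priors remain open. We have no analogue of \eqref{volterra} for the boundary $\beta$. For unbounded priors, such as the normal one, Theorem~\ref{thm3} solves the $N$-step problem but gives only nearly optimal boundary rules for the continuous problem.
\end{rem}

\begin{thebibliography}{99}
\bibitem{BE} P. Bank and N. El Karoui. A stochastic representation theorem with applications to optimization and obstacle problems. \emph{Ann. Probab.} 32 (2004).
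\bibitem{Ber} J. Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.
\bibitem{BJK} R. N. Bradt, S. M. Johnson and S. Karlin. On sequential designs for maximizing the sum of $n$ observations. \emph{Ann. Math. Statist.} 27 (1956).
\bibitem{CT} R. Carmona and N. Touzi. Optimal multiple stopping and valuation of swing options. \emph{Math. Finance} 18 (2008).
\bibitem{Che} H. Chernoff. Sequential tests for the mean of a normal distribution IV (discrete case). \emph{Ann. Math. Statist.} 36 (1965).
\bibitem{CR} H. Chernoff and S. N. Ray. A Bayes sequential sampling inspection plan. \emph{Ann. Math. Statist.} 36 (1965).
\bibitem{CS} A. Cohen and E. Solan. Bandit problems with L\'evy payoff processes. arXiv:0906.0835.
\bibitem{DW} P. Dupuis and H. Wang. On the convergence from discrete to continuous time in an optimal stopping problem. \emph{Ann. Appl. Probab.} 15 (2005).
\bibitem{EKMT} E. Ekstr\"om, Y. Kitapbayev, A. Milazzo and T. Tolonen-Weckstr\"om. An irreversible investment problem with a learning-by-doing feature. arXiv:2406.16493.
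\bibitem{EV} E. Ekstr\"om and J. Vaicenavicius. Optimal liquidation of an asset under drift uncertainty. arXiv:1509.00686.
\bibitem{ElK} N. El Karoui. Les aspects probabilistes du contr\^ole stochastique. In \emph{Lecture Notes in Math.} 876, Springer, 1981.
\bibitem{LYZ} T. Leung, K. Yamazaki and H. Zhang. Optimal multiple stopping with negative discount rate and random refraction times under L\'evy models. arXiv:1505.07313.
\bibitem{LZ} M. Long and H. Zhang. On the optimality of threshold type strategies in single and recursive optimal stopping under L\'evy models. arXiv:1707.07797.
\bibitem{Man} A. Mandelbaum. Continuous multi-armed bandits and multiparameter processes. \emph{Ann. Probab.} 15 (1987).
\bibitem{Mor} E. Mordecki. Optimal stopping and perpetual options for L\'evy processes. \emph{Finance Stoch.} 6 (2002).
\bibitem{Pes} G. Peskir. On the American option problem. \emph{Math. Finance} 15 (2005).
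\bibitem{PS} G. Peskir and A. Shiryaev. \emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser, 2006.
\bibitem{Sato} K. Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\bibitem{Sex} J. Sexton. On the role of Gittins index in singular stochastic control: semi-explicit solutions via the Wiener--Hopf factorisation. arXiv:1401.4109.
\bibitem{Sur} B. A. Surya. An approach for solving perpetual optimal stopping problems driven by L\'evy processes. \emph{Stochastics} 79 (2007).
\bibitem{TW} T. Tolonen-Weckstr\"om. Learning from the past in an irreversible investment problem. arXiv:2508.21731; to appear in \emph{J. Appl. Probab.} 64 (2027).
\bibitem{Top} D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26 (1978).
\bibitem{Wal} J. B. Walsh. Optional increasing paths. In \emph{Lecture Notes in Math.} 863, Springer, 1981.
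\end{thebibliography}

\end{document}
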